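\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{myDef}{Definition}
\def\bq{\bar q}
\def\E{\mathbb{E}}
\def\dbf{{\bf d}}
\allowdisplaybreaks

\begin{document}

\title{Many-User Memory-Rate Tradeoff for Caching with Uncoded Placement: Popular Files with One Rare File or a Flat Tail}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study caching with uncoded placement for a library of $N$ files, consisting of popular files with arbitrary popularities and rare files with a common popularity. We bound the minimum average rate from both sides by the value of one explicit optimization problem, up to additive errors. The errors vanish for every cache size under two conditions: the expected number of requests for each popular file grows faster than $N^4$, and either there is only one rare file or the expected number of pairs of users requesting the same rare file tends to zero. This gives the exact many-user tradeoff in these regimes. The converse extracts additional information from redundant requests. The matching scheme carries MDS-coded messages for popular files on the messages for rare files. We also construct instances in which the optimal rate exceeds the general lower bound of Deng and Dong by more than $10\%$, while their optimized Modified Coded Caching Scheme (MCCS) exceeds the optimal rate by more than $3\%$.
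\end{abstract}

\section{Introduction}
Coded caching uses the contents of user caches to serve several requests with one transmission \cite{MN14,MN15}. When some users ask for the same file, part of the coded messages can be omitted. This observation gives the \emph{Modified Coded Caching Scheme} (MCCS) of \cite{YMA}.

The memory-rate tradeoff under uncoded placement is known for uniform popularity \cite{Wan,YMA}. For nonuniform popularity, file grouping gives order-optimal rates \cite{Ji,Zhang}, and the placement has been optimized for fixed delivery rules \cite{Jin,Saberali}. Sahraei, Quinton and Gastpar \cite{SQG} found the exact tradeoff for two files. Their converse applies to any number of files. It orders the requested files, keeps one requester for each, and maximizes over the order. Building on it, Deng and Dong \cite{DD20,DD21} formulated a general lower bound {\bf P1} and a lower bound {\bf P2} for popularity-first placement. They compared both with the optimized MCCS, denoted by {\bf P0}. The three values nearly coincide in their experiments, and they attribute the remaining gap under redundant requests to zero-padding. To our knowledge, {\bf P1} is the strongest published converse for this problem.

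The treatment of redundant requests matters for the converse as well as for the scheme. With many users, almost all requests for popular files are redundant, and {\bf P1} ignores the users who make them. This leaves open how far {\bf P1} can be raised, and what the rate is when it is not tight.

In this paper, we determine that rate for two kinds of library. Each has any number of popular files, all requested by sufficiently many users. The remainder is either a single rare file, or a tail of equally popular files whose requests seldom collide. We show that the optimal rate equals the value of an explicit problem {\bf P3}, up to errors that vanish in these regimes (Theorem~\ref{thm:main}). For one rare file, the limit is a minimum over four scalars (Corollary~\ref{cor:one}). We then give instances in which the optimal rate exceeds {\bf P1} by more than $10\%$ and is strictly below {\bf P2} and {\bf P0} (Theorem~\ref{thm:gap}). In these instances, no delivery scheme can close the gap to {\bf P1}, and no popularity-first placement is optimal.

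\section{System Model}\label{sec:model}
A server holds independent, uniformly distributed files $W_1,\ldots,W_N$ of $F$ bits each. Each of $K$ users stores at most $MF$ of these bits. The users then make independent requests $\dbf=[d_1,\ldots,d_K]$ with distribution $p_1\ge\cdots\ge p_N$. The server broadcasts a message $X_\dbf$ of $R(\dbf)F$ bits, from which every user recovers its file without error. Let $R^*(M)$ be the infimum of $\E[R(\dbf)]$ over all $F$, placements and delivery schemes. All lengths are normalized by $F$.

Concatenating $K!$ copies of a scheme with the users permuted preserves the average rate. We may therefore assume that the subfile $W_{n,S}$, stored exactly by the users in $S$, has a length $a_{n,|S|}$ depending only on $n$ and $|S|$. The \emph{level} of a bit is the fraction of users that store it.

Let $\mathcal D$ be the set of requested files. Problem {\bf P1} of \cite{DD20} has value
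\begin{align}\label{eq:P1}
R_{\bf P1}=\min_{\bf a}\ \E\Big[\max_{\pi}\sum_{i=1}^{|\mathcal D|}\sum_{l=0}^{K-1}\binom{K-i}{l}a_{\pi(i),l}\Big],
\end{align}
where $\pi$ orders $\mathcal D$ and $\bf a$ ranges over the placements that fit in the cache. The value $R_{\bf P2}$ is obtained by fixing $\pi$ to be the popularity order and requiring $a_{n,l}\ge a_{n+1,l}$ for $l\ge1$. The optimized MCCS satisfies $R_{\bf P0}\ge R_{\bf P2}$.

\begin{myDef}[Popular and rare files]
Fix $1\le m<N$ and let $m_0=N-m$. Files $1,\ldots,m$ are \emph{popular} and have arbitrary positive popularities. The other $m_0$ files are \emph{rare} and satisfy $p_{m+1}=\cdots=p_N$. The number of distinct rare files requested is denoted by $J$.
\end{myDef}

For $q\in[0,1]$, write $\bq=1-q$ and define
\begin{align*}
c_i(q)=\sum_{t=0}^{i-1}\bq^{\,t},\quad r_i(q)=\bq\,c_i(q),\quad s_i(q)=q\,r_i(q),
\end{align*}
with $c_0=0$. Then $s_i=\bq(1-\bq^{\,i})$, and
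\begin{align}\label{eq:id}
c_i=1+\bq c_{i-1},\quad r_i-s_jc_i=\bq^{\,j}r_i=r_{i+j}-r_j .
\end{align}
We write $\langle\nu\rangle$ for the mean of a distribution $\nu$, and $\delta_q$ for the point mass at $q$.

\section{Cache Placement and Piggybacked Delivery}\label{sec:scheme}
Our scheme starts from the XOR messages of \cite{MN14,YMA}. Superposing data on messages meant for other users is an established idea \cite{HCD,Piggy}. Nested user sets and MDS codes are used in \cite{SQG} to combine two unequally cached files. Here, the MDS code is applied to the coded messages of the whole popular class.

\subsubsection{Cache Placement}
Call $(\nu,q_0)$ \emph{admissible} if $q_0\in[0,1]$, $\nu$ is a finitely supported distribution on $[q_0,1]$, and
\begin{align*}
m\langle\nu\rangle+m_0q_0\le M .
\end{align*}
For each atom $q$ of $\nu$, every popular file has a segment of length $\nu(\{q\})$ with parameter $q$. Every rare file is one segment with parameter $q_0$. As in \cite{MN15}, a segment of length $\alpha$ and parameter $q$ is cut into subfiles of lengths $\alpha w_q(S)$, where $w_q(S)=q^{|S|}\bq^{K-|S|}$. Each user stores a fraction $q$ of this segment, so the placement fits in the cache.

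We treat lengths as real numbers. Rounding them to whole symbols of a field of characteristic two, large enough for the MDS codes below, costs a rate that vanishes as $F\to\infty$.

\subsubsection{Content Delivery}
Fix a demand with $J=j$, and choose a measure $\mu$ such that
\begin{align}\label{eq:mu}
0\le\mu\le\nu,\qquad \int s_j\,d\mu\le s_j(q_0).
\end{align}
We may assume that $\mu$ has no mass where $s_j=0$, since such mass does not affect the rate below. Split each popular segment proportionally into a \emph{carried} part of length $\mu(\{q\})$ and an \emph{ordinary} part.

Let $A$ be the set of users requesting popular files. Let $U$ contain one leader for each requested popular file, and let $V$ contain one leader for each requested rare file. If $j\le1$, let $B$ be the set of all users requesting rare files. If $j\ge2$, let $B=V$, and send every other requester of a rare file its whole file separately. Thus $B\ne V$ only if $V$ consists of a single user $v$.

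For each part of each popular segment, and for the rare files, form respectively
\begin{align*}
C_T=\bigoplus_{k\in T\cap A}W_{d_k,T\setminus\{k\}},\qquad
D_S=\bigoplus_{k\in S\cap B}W_{d_k,S\setminus\{k\}} .
\end{align*}
We use \cite[Lemma 1]{YMA} in the following form. With $T\setminus A$ and $|T|$ fixed, each $C_T$ with $T\cap U=\emptyset$ is an XOR of messages $C_{T'}$ with $T'\cap U\ne\emptyset$. The sets $T'\cap A$ that occur depend only on $\dbf$ and $T\cap A$. The same holds for $D_S$, with $(B,V)$ in place of $(A,U)$.

The server sends three groups of messages.

\emph{a)} For each ordinary part, it sends $C_T$ for all $T$ meeting $U$.

\emph{b)} For each carried part, and all $T$ meeting $U$ but not $V$, it sends
\begin{align}\label{eq:E}
E_T=C_T\oplus\bigoplus_{k\in T\cap B}C_{(T\setminus\{k\})\cup\{v\}} .
\end{align}
The second term is empty when $B=V$.

\emph{c)} It sends $D_S$ for all $S$ meeting $V$, after XORing onto it the coded pieces defined next.

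Consider a carried part with parameter $q\ge q_0>0$. For each $T$ meeting $V$, we define a random subset $S\subseteq T$ meeting $V$, with law $P(S|T)$. Outside $V$, keep each member of $T$ independently with probability $q_0/q$. Inside $V$, consider the laws $\mathrm{Bin}(j,q)$ and $\mathrm{Bin}(j,q_0)$, both conditioned to be positive. Their likelihood ratio is monotone, so they can be coupled with the first variable at least the second. Given $|T\cap V|$, draw $|S\cap V|$ from this coupling and choose $S\cap V$ uniformly within $T\cap V$. By construction,
\begin{align}\label{eq:couple}
\sum_{T:\,T\cap V\ne\emptyset}\frac{w_q(T)}{1-\bq^{\,j}}\,P(S|T)=\frac{w_{q_0}(S)}{1-\bq_0^{\,j}} .
\end{align}
For each $T$ meeting both $A$ and $V$, encode $C_T$ by an MDS code of length $(q/q_0)|C_T|$. Assign a fraction $P(S|T)$ of the codeword to $D_S$. Different pieces occupy disjoint positions of $D_S$.

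\begin{lemma}\label{lem:ach}
The pieces fit, and every user decodes. Apart from the files sent separately, the rate is at most
\begin{align}\label{eq:rate}
r_j(q_0)+\int r_m\,d\nu-\int s_jc_m\,d\mu .
\end{align}
\end{lemma}
\begin{IEEEproof}
A carried part of length $\alpha$ has $|C_T|=\alpha(\bq/q)w_q(T)$, while $|D_S|=(\bq_0/q_0)w_{q_0}(S)$. By \eqref{eq:couple}, this part occupies at most a fraction $\alpha s_j(q)/s_j(q_0)$ of $D_S$. The pieces therefore fit by \eqref{eq:mu}.

With $T\setminus A$ fixed, the $E_T$ obey the same XOR relations as the $C_T$. Hence every user obtains all $E_T$ with $T\cap V=\emptyset$, and all ordinary $C_T$.

Let $k\in A$. This user can compute $D_S$ from its cache whenever $k\in S$, so it obtains the pieces on these messages. If $k\in T$, then $k\in S$ with probability $q_0/q$. User $k$ thus collects exactly $|C_T|$ symbols of the codeword of $C_T$. It recovers every carried $C_T$ with $k\in T$ and $T\cap V\ne\emptyset$, and then the other $C_T$ with $k\in T$ from \eqref{eq:E}. These messages and its cache give its file.

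Let $k\in V$. It needs only the $D_S$ with $k\in S$. Each piece on such a message comes from a set $T\supseteq S$, so $k$ can compute $C_T$ from its cache and cancel the piece.

Finally, let $k\in B\setminus V$, so that $V=\{v\}$. It knows all $C_T$ with $k\in T$. If $v\in T$ and $k\notin T$, then $C_T$ is the only term of $E_{(T\setminus\{v\})\cup\{k\}}$ whose index omits $k$. Hence $k$ learns all carried $C_T$ with $v\in T$. It cancels all pieces, reconstructs every $D_S$, and decodes.

Per unit length, an ordinary part costs $r_{|U|}(q)\le r_m(q)$ in group a). A carried part costs $\bq^{\,j}r_{|U|}(q)\le\bq^{\,j}r_m(q)$ in group b). Group c) costs $r_j(q_0)$. Now \eqref{eq:id} gives \eqref{eq:rate}.
\end{IEEEproof}

\subsubsection{Cache Placement Optimization}
Let $\Psi_j(\nu,q_0)$ be the minimum of \eqref{eq:rate} subject to \eqref{eq:mu}. This is a fractional knapsack problem. Since $c_m$ is nonincreasing, it is solved by carrying the segments with the smallest parameters first. We define
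\begin{align*}
\textrm{\bf P3}:\quad \Phi(M)=\inf_{(\nu,q_0)\ \text{admissible}}\ \E\big[\Psi_J(\nu,q_0)\big].
\end{align*}

\section{Converse Bound for Uncoded Placement}\label{sec:lb}
Fix a scheme and a demand $\dbf$. For a set $\mathcal B$ of library bits, let $|\mathcal B|$ be its normalized size and define
\begin{align*}
f(\mathcal B)=\tfrac1F H(X_\dbf\mid\text{all bits outside }\mathcal B)\le R(\dbf).
\end{align*}
The bits are independent, so $f$ is nondecreasing and submodular, and $f(\mathcal B\cup\mathcal B')\le f(\mathcal B)+|\mathcal B'|$. Let $\mathcal B_k$ be the set of bits of $\mathcal B$ that user $k$ does not store. Given the bits outside $\mathcal B_k$, the message determines $W_{d_k}$. The chain rule then gives
\begin{align}\label{eq:dec}
f(\mathcal B)\ge f(\mathcal B_k)=|\mathcal B_k\cap W_{d_k}|+f(\mathcal B_k\setminus W_{d_k}).
\end{align}
Iterating \eqref{eq:dec} with one requester per file yields \eqref{eq:P1}.

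We instead use all requesters of a file together. The tool is the classical uncrossing argument for submodular functions \cite{Lovasz,BB}. Submodularity is also the standard way to improve acyclic bounds in index coding \cite{BKL}.

\begin{lemma}\label{lem:uncross}
Let $G$ be a nonempty set of users requesting $W_n$, and let $x_G(b)$ be the fraction of them that store bit $b$. For every $\mathcal B$,
\begin{align}
f(\mathcal B)\ge{}&\frac1{|G|}\sum_{k\in G}|\mathcal B_k\cap W_n|\nonumber\\
&+\int_0^1 f\big(\{b\in\mathcal B\setminus W_n:x_G(b)\le u\}\big)\,du .\label{eq:uncross}
\end{align}
\end{lemma}
\begin{IEEEproof}
Average \eqref{eq:dec} over $k\in G$. Among the sets $\mathcal B_k\setminus W_n$, repeatedly replace two incomparable sets by their union and intersection. This does not increase the sum of their $f$-values, and it preserves the number of sets containing each bit. The sum of squared sizes increases strictly, so the process ends in a chain. Its members are the sets of bits stored by at most $t$ users of $G$, for $t=0,\ldots,|G|-1$. The average of their $f$-values is the integral in \eqref{eq:uncross}.
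\end{IEEEproof}

If the remaining files are treated in the same order for every $u$, \eqref{eq:uncross} gives back \eqref{eq:P1}. The improvement comes from letting the order depend on $u$. For $\gamma\ge0$, define
\begin{align*}
h_{j,\gamma}&=r_m-s_j\,(c_m-\gamma)_+,\qquad g_{j,\gamma}=r_j-\gamma s_j,\\
L_{j,\gamma}(\nu,\nu_0)&=\int h_{j,\gamma}\,d\nu+\int g_{j,\gamma}\,d\nu_0 ,
\end{align*}
where $(x)_+=\max\{x,0\}$.

\begin{lemma}\label{lem:conv}
Let $\dbf$ contain $j$ distinct rare files and $K_n$ requests for file $n$. Let $\nu$ be the level distribution of the bits of the popular files, and $\nu_0$ that of the requested rare files (arbitrary if $j=0$). Put
\begin{align*}
e(\dbf)=\sum_{n=1}^m\frac{N}{\sqrt{K_n+1}}+\frac{N^3}{6K}.
\end{align*}
If $\gamma=0$, or $\gamma=c_m(\tau)$ for some $\tau\in[0,1]$, then
\begin{align}\label{eq:lb1}
R(\dbf)\ge L_{j,\gamma}(\nu,\nu_0)-e(\dbf).
\end{align}
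Moreover,
\begin{align}\label{eq:lb2}
R(\dbf)\ge\int r_{m+j}\,d\Big(\frac{m\nu+j\nu_0}{m+j}\Big)-e(\dbf).
\end{align}
\end{lemma}
\begin{IEEEproof}
If some popular file is not requested, then $e(\dbf)\ge N$ and both bounds are trivial. Assume that all of them are requested.

Order the popular files uniformly at random. Let $\mathcal B^i(\theta)$ consist of the bits of level at most $\theta$ in the first $i$ popular files and in the requested rare files. Let $F_i(\theta)$ be the average of $f(\mathcal B^i(\theta))$ over the order. Integrals over levels marked ${\le}\theta$ are taken over $[0,\theta]$.

\emph{Rare files first.} Among the bits of level $q$ in any file, the fraction missed by $t$ given users is at least $\bq^{\,t}-t(t-1)/(2K)$. This follows by comparing sampling of users with and without replacement. Summed over $t\le N$, these errors are at most $\eta'=N^3/(6K)$. Iterating \eqref{eq:dec} over all requested files in uniformly random order proves \eqref{eq:lb2}. Taking instead the rare files first, in random order, gives
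\begin{align}\label{eq:stop}
F_i(\theta)\ge\int_{\le\theta}\bq^{\,j}r_i\,d\nu+\int_{\le\theta}r_j\,d\nu_0-\eta' .
\end{align}
For $i=m$ and $\theta=1$, this is \eqref{eq:lb1} with $\gamma=0$.

\emph{A popular file first.} Apply Lemma~\ref{lem:uncross} to $\mathcal B^i(\theta)$ and the set $G$ of all requesters of the $i$th popular file. Let $q(b)$ be the level of $b$. Replacing the condition $x_G(b)\le u$ by $q(b)\le u$ increases the integral by at most $F^{-1}\sum_b(x_G(b)-q(b))_+$. Among the bits of level $q$, the variable $|G|x_G$ is hypergeometric, so $x_G$ has mean $q$ and variance at most $1/(4|G|)$. The increase is therefore at most $N/(4\sqrt{|G|})$. With $\eta=m^{-1}\sum_{n\le m}N/(4\sqrt{K_n})$, we obtain
\begin{align}\label{eq:peel}
F_i(\theta)\ge\int_{\le\theta}\bq\,d\nu+\int_0^1F_{i-1}(\min\{\theta,u\})\,du-\eta .
\end{align}

\emph{Combining the two.} Fix $\tau$ and put $\gamma_i=c_i(\tau)$, so that $\gamma_i=1+(1-\tau)\gamma_{i-1}$. We claim that for all $\theta\ge\tau$,
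\begin{align}
F_i(\theta)\ge{}&\int_{\le\theta}\big[r_i-s_j(c_i-\gamma_i)_+\big]d\nu\nonumber\\
&+\int_{\le\theta}(r_j-\gamma_is_j)\,d\nu_0-i\eta-\eta' .\label{eq:ind}
\end{align}
For $i=0$, this is \eqref{eq:stop}. For $i\ge1$, bound the integrand in \eqref{eq:peel} by \eqref{eq:stop} when $u<\tau$, and by the induction hypothesis when $u\ge\tau$. A level $q\le\theta$ contributes exactly when $u\ge q$. We compute its total weight using \eqref{eq:id}.

For $q\le\tau$, its weight under $\nu$ is
\begin{align*}
&\bq+(\tau-q)(r_{i-1}-s_jc_{i-1})\\
&\quad+(1-\tau)\big[r_{i-1}-s_j(c_{i-1}-\gamma_{i-1})\big]=r_i-s_j(c_i-\gamma_i),
\end{align*}
and its weight under $\nu_0$ is
\begin{align*}
(\tau-q)r_j+(1-\tau)(r_j-\gamma_{i-1}s_j)=r_j-\gamma_is_j .
\end{align*}
For $q>\tau$, its weight under $\nu$ is $\bq+\bq r_{i-1}=r_i$. Its weight under $\nu_0$ is $\bq(r_j-\gamma_{i-1}s_j)$, which is at least $r_j-\gamma_is_j$ because $\bq\le1-\tau$. This proves \eqref{eq:ind}. Taking $i=m$ and $\theta=1$ gives \eqref{eq:lb1}, since $m\eta+\eta'\le e(\dbf)$.
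\end{IEEEproof}

\section{Memory-Rate Tradeoff Characterization}\label{sec:exact}
We first show that the weights in Lemma~\ref{lem:conv} are dual to the knapsack problem of the scheme.

\begin{lemma}\label{lem:dual}
Let $(\nu,q_0)$ be admissible.

\emph{(i)} $\Psi_j(\nu,q_0)\ge L_{j,\gamma}(\nu,\delta_{q_0})$ for all $\gamma\ge0$.

\emph{(ii)} If $\int s_j\,d\nu\le s_j(q_0)$, equality holds for $\gamma=0$. Otherwise it holds for $\gamma=c_m(\tau)$, where $\tau$ is the smallest atom with $\int_{\le\tau}s_j\,d\nu>s_j(q_0)$.

\emph{(iii)} The functions $g_{j,\gamma}$ and $h_{j,0}$ are convex on $[0,1]$. For any $\tau\in[0,1]$, the function $h_{j,c_m(\tau)}$ is convex on $[0,\tau]$ and equals $r_m$ on $[\tau,1]$.
\end{lemma}
\begin{IEEEproof}
Every $\mu$ in \eqref{eq:mu} satisfies
\begin{align*}
\int s_jc_m\,d\mu\le\gamma s_j(q_0)+\int s_j(c_m-\gamma)_+\,d\nu ,
\end{align*}
which is (i). In the first case of (ii), equality holds with $\mu=\nu$. In the second, take all mass of $\nu$ below $\tau$ and just enough at $\tau$ to make $\int s_j\,d\mu=s_j(q_0)$.

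For (iii), $g_{j,\gamma}=r_j-\gamma\bq+\gamma\bq^{\,j+1}$ is convex. On the interval where $c_m\ge\gamma$, we have $h_{j,\gamma}=\bq^{\,j}r_m+\gamma(\bq-\bq^{\,j+1})$. For $j\ge1$, its second derivative there is at least $j(j+1)\bq^{\,j-1}(c_m-\gamma)\ge0$. For $j=0$, it is the convex function $r_m$.
\end{IEEEproof}

\subsection{Popular Files and Equally Popular Rare Files}
\begin{theorem}\label{thm:main}
Suppose that $p_{m+1}=\cdots=p_N$. For all $K$ and $M\in[0,N]$,
\begin{align*}
\Phi(M)-\frac{2N^2}{\sqrt{Kp_m}}\le R^*(M)\le\Phi(M)+\epsilon_0,
\end{align*}
where $\epsilon_0=0$ if $m_0=1$, and $\epsilon_0=m_0(Kp_N)^2/2$ otherwise.
\end{theorem}
\begin{IEEEproof}
The upper bound follows from Lemma~\ref{lem:ach}. No file is sent separately if $m_0=1$. In general, the number of files sent separately is at most the number of pairs of users requesting the same rare file, whose mean is $\binom K2m_0p_N^2$.

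For the lower bound, we may assume $K\ge N^2$, since otherwise the left side is negative. We have $\E[1/(K_n+1)]\le1/(Kp_n)$, so
\begin{align*}
\E[e(\dbf)]\le\frac{mN}{\sqrt{Kp_m}}+\frac{N^3}{6K}\le\frac{2N^2}{\sqrt{Kp_m}} .
\end{align*}
Fix a scheme. Let $\nu$ and $\nu_0$ be the level distributions of all popular bits and all rare bits, and put $q_0=\langle\nu_0\rangle$. Then $m\langle\nu\rangle+m_0q_0\le M$. Given $J=j$, the requested rare files form a uniformly random $j$-subset. By linearity, \eqref{eq:lb1} and \eqref{eq:lb2} hold with this $\nu_0$ after taking expectations given $J=j$. It remains to find one admissible pair whose value $\Psi_j$ is at most $\E[R(\dbf)+e(\dbf)\mid J=j]$ for every $j$.

\emph{Case 1: $\langle\nu\rangle<q_0$.} Let $q^*=(m\langle\nu\rangle+m_0q_0)/N$. The pair $(\delta_{q^*},q^*)$ is admissible, and its value is $r_{m+j}(q^*)$ by \eqref{eq:id}. Since $j\le m_0$, the distribution in \eqref{eq:lb2} has mean at most $q^*$. As $r_{m+j}$ is convex and decreasing, the integral in \eqref{eq:lb2} is at least $r_{m+j}(q^*)$.

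\emph{Case 2: $\langle\nu\rangle\ge q_0$.} If $\nu$ has no mass below $q_0$, put $\nu'=\nu$ and $\theta=q_0$. Otherwise, by continuity, there is an $\alpha\in(0,1]$ such that the lowest portion of $\nu$ of mass $\alpha$ has mean $q_0$. Here an atom may be split. Let $\theta\ge q_0$ be the highest level in this portion, and obtain $\nu'$ by replacing the portion with $\alpha\delta_{q_0}$. In both situations $(\nu',q_0)$ is admissible.

For a given $j$, choose $\gamma$ by Lemma~\ref{lem:dual}(ii) applied to $(\nu',q_0)$. All mass of $\nu'$ below $\theta$ lies at $q_0$, so it contributes at most $s_j(q_0)$ to $\int s_j\,d\nu'$. Hence either $\gamma=0$, or $\gamma=c_m(\tau)$ with $\tau\ge\theta$. In either case $h_{j,\gamma}$ is convex on $[0,\theta]$. Jensen's inequality, applied to the replaced portion and to $\nu_0$, gives
\begin{align*}
L_{j,\gamma}(\nu,\nu_0)\ge L_{j,\gamma}(\nu',\delta_{q_0})=\Psi_j(\nu',q_0).
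\end{align*}
Together with \eqref{eq:lb1}, this completes the proof.
\end{IEEEproof}

Thus $R^*(M)-\Phi(M)\to0$ uniformly in $M$ whenever $Kp_m/N^4\to\infty$ and $\epsilon_0\to0$. For example, $\epsilon_0\to0$ for a growing flat tail that receives a bounded expected number $m_0Kp_N$ of requests.

\begin{Remark}
If $m_0\ge2$ is fixed and $Kp_N$ does not tend to zero, then $\epsilon_0$ does not vanish. We do not determine the exact tradeoff in that case, or when the rare files have different popularities.
\end{Remark}

\subsection{One Rare File}
\begin{corollary}\label{cor:one}
Fix $N\ge2$ and let $m=N-1$. Suppose that $Kp_{N-1}\to\infty$ and $1-(1-p_N)^K\to\rho$. Then $R^*(M)$ converges to the value of
\begin{align*}
\min\;\;&\alpha(1-\rho q_1)r_m(q_1)+(1-\alpha)r_m(q_2)+\rho(1-q_0)\\
\text{s.t.}\;\;&0\le\alpha\le1,\quad 0\le q_0\le q_1\le q_2\le1,\\
&\alpha q_1(1-q_1)\le q_0(1-q_0),\\
&m\big(\alpha q_1+(1-\alpha)q_2\big)+q_0\le M .
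\end{align*}
\end{corollary}
\begin{IEEEproof}
The objective is uniformly Lipschitz in $\rho$. By Theorem~\ref{thm:main}, it suffices to show that the minimum equals $\Phi(M)$ when $\rho=\Pr(J=1)$. A feasible point gives $\nu=\alpha\delta_{q_1}+(1-\alpha)\delta_{q_2}$ and $\mu=\alpha\delta_{q_1}$, so the minimum is at least $\Phi(M)$.

Conversely, let $(\nu,q_0)$ be admissible. For $\alpha\in[0,1]$, let $q_1$ and $q_2$ be the means of the lowest portion of $\nu$ of mass $\alpha$ and of the remainder. Set $q_1=q_0$ if $\alpha=0$, and $q_2=1$ if $\alpha=1$. If $s_1(\langle\nu\rangle)\le s_1(q_0)$, take $\alpha=1$ and $\gamma=0$. Otherwise, by continuity, choose $\alpha$ with $\alpha s_1(q_1)=s_1(q_0)$, and take $\gamma=c_m(\tau)$ for a point $\tau$ separating the two portions. By Lemma~\ref{lem:dual}(i),
\begin{align*}
\E[\Psi_J]\ge\int\big[(1-\rho)r_m+\rho h_{1,\gamma}\big]d\nu+\rho\,g_{1,\gamma}(q_0).
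\end{align*}
Apply Jensen's inequality to each portion, using Lemma~\ref{lem:dual}(iii). The terms in $\gamma$ cancel, leaving the stated objective.
\end{IEEEproof}

\begin{Remark}
The two parameters $q_1$ and $q_2$ serve a purpose. Let $m\ge2$ and $\rho>0$, and suppose that $\nu=\delta_q$ with $q>q_0$ and $0<s_1(q_0)<s_1(q)$. Fix $\alpha$ strictly between $s_1(q_0)/s_1(q)$ and $1$. Move mass $\alpha$ down by $\epsilon$, and move the rest up so that the mean is unchanged. The saving $s_1(q_0)c_m(q-\epsilon)$ grows linearly in $\epsilon$, whereas $\int r_m\,d\nu$ grows by $O(\epsilon^2)$. Such a uniform placement of the popular files is therefore never optimal in {\bf P3}.
\end{Remark}

\section{Numerical Comparison with the Existing Bounds}\label{sec:num}
We now evaluate the rates on a sequence of instances. For an integer $t$, let
\begin{gather*}
m=5t,\quad m_0=8t,\quad K=t^6,\quad \Lambda=t^{1/3},\\
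p_N=\frac{\Lambda}{m_0K},\qquad M=\frac{23t}{3\Lambda},
\end{gather*}
and let the popular files share the remaining probability equally. Both errors in Theorem~\ref{thm:main} tend to zero as $t\to\infty$.

\begin{theorem}\label{thm:gap}
For these instances and all sufficiently large $t$,
\begin{gather*}
R_{\bf P1}\le1.385\Lambda,\qquad 1.532\Lambda\le R^*\le1.546\Lambda,\\
R_{\bf P0}\ge R_{\bf P2}\ge1.599\Lambda .
\end{gather*}
In particular, $R^*>1.1R_{\bf P1}$ and $R_{\bf P0}>1.03R^*$.
\end{theorem}
\begin{IEEEproof}
Write $x=\Lambda q$. The number of rare requests is $\mathrm{Bin}(K,\Lambda/K)$, and they are distinct with probability $1-o(1)$. Hence $|J/\Lambda-1|\le\Lambda^{-1/4}$ with probability $1-o(1)$. We call such values of $J$ \emph{typical}.

\emph{Upper bound on {\bf P1}.} Let $z=1-1/(3\Lambda)$. Use the subfile lengths $w_q(S)$, with $\bq=z$ for rare files and $\bq=z^3$ for popular files. This fits in the cache. In \eqref{eq:P1}, a file in position $i$ contributes $z^i$ if it is rare and $z^{3i}$ if it is popular. Every order therefore gives at most
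\begin{align*}
\sum_{i\ge1}z^{3i}+J\max_{0\le y\le1}(y-y^3)\le\Lambda+\frac{2J}{3\sqrt3}.
\end{align*}
Since $\E[J]\le\Lambda$, the first claim follows.

\emph{Lower bound on $R^*$.} Take $\gamma=\Lambda$. Uniformly for typical $j$,
\begin{align*}
h_{j,\gamma}/\Lambda&\to H(x)=1/x-(1-e^{-x})(1/x-1)_+,\\
g_{j,\gamma}/\Lambda&\to G(x)=(1-e^{-x})(1/x-1),
\end{align*}
uniformly on $[1/4,3]$ and $[0,2]$ respectively, with $G(0)=1$. The function $G$ is convex. Its tangent at $1/3$ gives $G(x)+1.12x\ge0.939$. On $(0,1]$, the function $H(x)=1+e^{-x}(1/x-1)$ is convex, and its tangent at $5/6$ gives $H(x)\ge1.680-0.713x$. For $x\ge1$, we have $H(x)+0.7x\ge2\sqrt{0.7}$. Thus
\begin{align*}
h_{j,\gamma}/\Lambda+0.7x&\ge1.667-o(1),\\
g_{j,\gamma}/\Lambda+1.12x&\ge0.939-o(1).
\end{align*}
These bounds also hold outside the two intervals. Indeed, $h_{j,\gamma}\ge0$ and $g_{j,\gamma}\ge-\Lambda$ handle large $x$. For $x\le1/4$, we have $h_{j,\gamma}\ge\bq^{\,j}r_m\ge(4e^{-1/4}-o(1))\Lambda$.

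An admissible pair satisfies
\begin{align*}
\Lambda(0.7\langle\nu\rangle+1.12q_0)\le0.14\cdot23/3<1.0734 .
\end{align*}
By Lemma~\ref{lem:dual}(i), $\Psi_j/\Lambda\ge1.5326-o(1)$ for typical $j$. Since $\Psi_j\ge0$ for all $j$, Theorem~\ref{thm:main} gives the lower bound.

\emph{Upper bound on $R^*$.} The pair $q_0=1/(3\Lambda)$ and $\nu=0.51\delta_{0.8/\Lambda}+0.49\delta_{1.2/\Lambda}$ is admissible. For large $t$ and typical $j$, the first atom can be carried in full, because $0.51(1-e^{-0.8})<1-e^{-1/3}$. Then $\Psi_j/\Lambda$ is at most
\begin{align*}
\frac{0.51e^{-0.8}}{0.8}+\frac{0.49}{1.2}+3(1-e^{-1/3})+o(1)<1.5452+o(1).
\end{align*}
For all other $j$, $\Psi_j=O(\Lambda)$. Theorem~\ref{thm:main} gives the upper bound.

\emph{Lower bound on {\bf P2}.} A popularity-first placement is a convex combination of placements that put the first $n$ files at one level $l/K$ and leave the others uncached. The weights are $\binom Kl(a_{n,l}-a_{n+1,l})$ for $l\ge1$, with $a_{N+1,l}=0$, and the remaining weight goes to $n=0$. The objective of {\bf P2} is linear. It therefore suffices to bound, for each such placement with objective value $R$ and memory $M'$,
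\begin{align*}
\Gamma=R/\Lambda+0.14\Lambda M'/t .
\end{align*}
If $n<m-3\Lambda$, the uncached popular files alone give $\Gamma\ge3-o(1)$. Otherwise, put $y=(n-m)_+/m_0\in[0,1]$ and $x=\Lambda l/K$. The cached popular files contribute at least $r_{\min\{n,m\}}(l/K)-o(1)$ to $R$, by the sampling estimate in Lemma~\ref{lem:conv}. The uncached rare files contribute $(1-y-o(1))\Lambda$. If $x\notin[1/4,4]$, then $\Gamma\ge2.8-o(1)$. For $x\in[1/4,4]$,
\begin{align*}
\Gamma&\ge1/x+1-y+(0.7+1.12y)x-o(1)\\
&\ge1-y+2\sqrt{0.7+1.12y}-o(1)\ge2.673-o(1),
\end{align*}
where the last step uses concavity in $y$. Subtracting the memory term, which averages less than $1.0734$, proves the last claim.
\end{IEEEproof}

\section{Conclusion}
We characterized the memory-rate tradeoff under uncoded placement, up to vanishing error, when each popular file has sufficiently many requesters and the remainder of the library is either one rare file or a flat tail with few repeated requests. The converse uses the redundant requests that the bound {\bf P1} discards, and piggybacked delivery attains it. On the instances of Section~\ref{sec:num}, the optimal rate is more than $10\%$ above {\bf P1} and strictly below the rate of every popularity-first placement. The tradeoff remains open for unequal rare popularities, and for several rare files with frequent repeated requests.

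\end{document}
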